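# When Does a Control Function Exist in a Panel Data Binary Response Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a triangular panel data binary response model whose instruments are correlated with the individual effects, and ask when any control function (CF) can make the instrument history exogenous without shrinking its support. If the reduced form shocks have a normal component, such a CF exists only if the log-odds of any two histories is quadratic in the individual effect. With normal shocks the converse holds under a bound on the curvature, and the posterior mean works exactly when the log-odds is linear. Hence, in Mundlak's specification with continuous instruments, normality of the random effect is necessary. For a class of assignment rules that violate the condition, we find the exact exponential rate, in the length of the panel, of the smallest share of the population that a CF leaves outside the common support. With Laplace or gamma shocks, that share is zero after finitely many periods.

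## 1 Introduction

Kasy (2011) shows that the control functions of Blundell and Powell (2004) and Imbens and Newey (2009) require the reduced form heterogeneity to be essentially scalar. A panel reduced form has two heterogeneity terms, an individual effect and a transitory shock. If the instruments are independent of both, their sum is a control function. If the instruments are correlated with the individual effect, the sum is not enough.

One remedy is to condition on a summary of the instrument history, such as its time average (Papke and Wooldridge, 2008). Altonji and Matzkin (2005), Arkhangelsky and Imbens (2019) and Liu, Poirier and Shiu (2023) develop related sufficiency conditions. This remedy gives up the variation in the summary.

Tiwari (2021) proposes to condition instead on the posterior means of the reduced form heterogeneity terms. Under his normal correlated random effects specification, the whole instrument history is exogenous given these means, and every history remains possible. He uses normality to compute the means, and suggests obtaining them without distributional assumptions as a topic for further work.

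In this paper we ask a prior question: for which reduced forms does any statistic have these two properties? The statistic may be nonlinear, of any dimension, and randomized.

The closest work concerns covariates measured with error. Lockwood and McCaffrey (2016), building on McCaffrey, Lockwood and Setodji (2013), give necessary and sufficient conditions for a given function of such covariates to be valid for matching or weighting. They show that in common settings no single function serves both treatment groups, and that group-specific functions or deliberately added noise sometimes succeed. We borrow both devices. Our Lemma 2 is a panel version of their weighting equation, which reappears as the treatment bridge equation in Cui et al. (2024).

The sufficient statistic for a logit with normal measurement error is due to Stefanski and Carroll (1987). The use of entire functions for unbiased estimation under normal errors is due to Stefanski (1989). Nguyen and Stuart (2020), Eckles et al. (2020) and Jung (2026) study approximate balancing of latent variables. We know of no earlier characterization of the assignment mechanisms for which exact balancing is possible, or of the support that must be lost when it is not.

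The paper makes three contributions. First, with normal shocks, a control function with common support requires quadratic log-odds (Theorem 1). In Mundlak's specification with continuous instruments, this forces Tiwari's normality assumption (Corollary 1). Secondly, for arbitrary shocks and finitely many histories, we give a necessary and sufficient condition for a control function with overlap bounded away from zero (Theorem 2). The condition holds in long enough panels for Laplace or gamma shocks (Corollary 2). Finally, for normal shocks we determine the exponential rate of the unavoidable loss of support (Theorem 3).

Section 2 contains the model and the results. Section 3 applies them to some familiar specifications, and section 4 concludes. Most proofs are in Appendix A.

## 2 Model Specification and Existence of Control Functions

For $t=1,\dots,T$, with $T\ge2$ and $x_t\in\mathbb R^d$, consider

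$$y_t=1\{x_t'\varphi+\theta+\zeta_t>0\},\qquad x_t=\pi z_t+\alpha+\epsilon_t. \tag{2.1}$$

Let $X$ and $Z$ be the histories of $x_t$ and $z_t$. We treat $\pi$ as known, since the within regression identifies it under the usual rank condition. The residuals $v_t=x_t-\pi z_t=\alpha+\epsilon_t$ are then observed, and $V$ denotes their history.

**AS 1.** *The pairs $(\epsilon_t,\zeta_t)$ are i.i.d. and independent of $(Z,\alpha,\theta)$, and $\theta\perp Z\mid\alpha$. The vectors $\alpha$ and $\epsilon_t$ have Lebesgue densities $g$ and $f$.*

AS 1 is maintained throughout. It leaves the dependence between $Z$ and $\alpha$ unrestricted.

Fix a period $t$ and let $\bar v=(T-1)^{-1}\sum_{s\ne t}v_s$. A *statistic* is a variable $C=c(X,Z,U)$ with values in a Polish space, where $U$ is an independent randomization. Like a posterior mean, the function $c$ may depend on the distribution of $(Z,\alpha,\epsilon_t)$, which we call the reduced form. A *structure* is a model satisfying (2.1) and AS 1 with the given reduced form.

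**Definition.** *A statistic $C$ is a* control function *if $(x_t,Z)\perp\theta+\zeta_t\mid C$ in every structure. It has* common support *if the law of $(Z,C)$ and the product of its marginals are mutually absolutely continuous.*

The independence required here is weaker than Tiwari's Assumption ACF 1, which has $X$ in place of $x_t$.

**Lemma 1.** *$C$ is a control function if and only if $v_t$ is almost surely a function of $C$ and $Z\perp\alpha\mid C$.*

*Proof.* Let $C$ be a control function. Consider the linear structures, in which $\theta$ and $\zeta_t$ equal $\varphi_\alpha'\alpha$ and $\varphi_\epsilon'\epsilon_t$ plus independent normal noise. Dividing out the characteristic function of the noise gives

$$\mathrm E[e^{i(\varphi_\alpha'\alpha+\varphi_\epsilon'\epsilon_t)}\mid x_t,Z,C]=\mathrm E[e^{i(\varphi_\alpha'\alpha+\varphi_\epsilon'\epsilon_t)}\mid C]$$

for all $(\varphi_\alpha,\varphi_\epsilon)$. Hence $(x_t,Z)\perp(\alpha,\epsilon_t)\mid C$. Since $v_t$ is a function of each pair, it is degenerate given $C$.

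Conversely, the two conditions imply $(x_t,Z)\perp(\alpha,\epsilon_t)\mid C$, and AS 1 implies $(\theta,\zeta_t)\perp(X,Z,U)\mid(\alpha,\epsilon_t)$. Together these give the required independence. ∎

The proof uses only linear structures. If $d=1$ and $C$ includes $v_t$, a single linear structure with $\varphi_\alpha\neq\varphi_\epsilon$ already forces $Z\perp\alpha\mid C$. This is because $\theta+\zeta_t$ equals $\varphi_\epsilon v_t+(\varphi_\alpha-\varphi_\epsilon)\alpha$ plus normal noise.

Given a control function with common support, averaging $\mathrm E(y_t\mid Z=z,C)$ over the marginal law of $C$ yields

$$R(z)=\Pr\{(\pi z_t+v_t)'\varphi+\theta+\zeta_t>0\} \tag{2.2}$$

for almost every $z$. This is the response probability if everyone were assigned the history $z$. If $\pi z_t$ also has a positive density, averaging $\mathrm E(y_t\mid x_t=\bar x,C)$ yields the average structural function.

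**Remark 1.** By Lemma 1, a discrete instrument leaves $x_t$ discrete given any control function. The support result in Lemma 3 of Tiwari (2021) therefore holds for each of his two control variables separately, but not for the pair, whose sum is $x_t-\pi z_t$. For discrete instruments we take (2.2) as the object of interest.

Common support turns the existence question into one about positive unbiased estimators.

**Lemma 2.** *Suppose a control function with common support exists. Then $(Z,\alpha)$ has a positive density $p(z\mid a)$ with respect to the product of its marginals. For almost every pair $(z,z')$ there is a function $w_{zz'}>0$ such that*

$$\mathrm E[w_{zz'}(V)\mid\alpha,v_t]=\frac{p(z'\mid\alpha)}{p(z\mid\alpha)}. \tag{2.3}$$

*Proof.* See Appendix A.

### 2.1 Existence with Normal Shocks

We say that the shocks have a *normal component* if $\epsilon_t$ is the sum of a $\mathrm N(0,\Sigma)$ vector, $\Sigma>0$, and an independent vector with any distribution. Classical normal measurement error in $x_t$ is one source of such a component. Let $H=(T-1)\Sigma^{-1}$. Matrix inequalities are in the positive definite order.

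**Theorem 1.**

*(a) Suppose the shocks have a normal component and a control function with common support exists. Then, almost everywhere,*

$$p(z\mid a)=p_0(a)\exp\{b_0(z)+b(z)'a-\tfrac12a'B(z)a\}, \tag{2.4}$$

*where $B(z)$ is symmetric and $B(z)-B(z')<H$ for almost every pair $(z,z')$.*

*(b) Suppose $\epsilon_t\sim\mathrm N(0,\Sigma)$, (2.4) holds, and some symmetric $B^*$ satisfies $0<B^*-B(Z)\le H$ almost surely. Let $D=B^*-B(Z)$, let $N$ be an independent standard normal vector, and put*

$$S=b(Z)+D\bar v+(D-DH^{-1}D)^{1/2}N. \tag{2.5}$$

*Then $(v_t,S)$ is a control function with common support.*

*(c) Suppose $\epsilon_t\sim\mathrm N(0,\Sigma)$, and let $\hat\alpha=\mathrm E(\alpha\mid X,Z)$. Then $(v_t,\hat\alpha)$ is a control function with common support if and only if (2.4) holds with $B=0$.*

*Proof.* See Appendix A.

The reason for (a) is that Lemma 2 makes both the odds and their reciprocal Gaussian convolutions of positive functions. Their product is one, which is the setting of Cramér's decomposition theorem.

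With normal shocks, (a) and (b) give a necessary and sufficient condition in two cases:

- If $Z$ takes two values, take $B^*=(B(z)+B(z')+H)/2$.
- If $d=1$ and $Z$ takes finitely many values, take $B^*=\min_zB(z)+H$.

In general, let $\kappa$ be the essential supremum of the operator norm of $\Sigma^{1/2}(B(z)-B(z'))\Sigma^{1/2}$. Given (2.4), the condition $T-1\ge\kappa$ is necessary. The condition $T-1>2\kappa$ is sufficient, with $B^*=B(z_0)+H/2$ for a suitable $z_0$. When (2.4) fails, no panel length suffices.

For $T\ge3$ the randomization in (2.5) is unnecessary, because $N$ can be replaced by $(2\Sigma)^{-1/2}(v_s-v_{s'})$ for two periods $s,s'$ other than $t$.

**Corollary 1.** *Let $\alpha=m(Z)+e$, where $e$ is independent of $Z$ and has a positive continuous density. Suppose the differences of points in the support of $m(Z)$ generate a dense subgroup of $\mathbb R^d$, as when the support has an interior point. If the shocks have a normal component and a control function with common support exists, then $e$ is normal. If $e$ and the shocks are normal, $(v_t,\hat\alpha)$ is such a control function.*

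*Proof.* See Appendix A.

**Remark 2.** Common support concerns the whole history. In Mundlak's (1978) specification, $(v_t,\bar z)$ is a control function whatever the distribution of $e$, but it preserves only the variation in $Z$ given $\bar z$. Theorem 1 does not exclude such statistics. The distinction disappears when $z_t$ determines the history. The next result gives another leading case in which asking only for the support of $z_t$ does not help.

For $d=1$, call $p(a)$ a *signal probability* if $p(a)=\mathrm E\,h(a+\tau N)$ for some $\tau>0$ and some $h$ with values in $[0,1]$. Such probabilities arise when assignment depends, by any rule, on a normal signal of $\alpha$. The probit is an example.

**Proposition 1.** *Let $d=1$ and $g>0$, and let the shocks have a normal component. Suppose $z_1,\dots,z_T$ take finitely many values, are independent given $\alpha$, and each $\Pr(z_s=k\mid\alpha=a)$ is a signal probability. If $z_t$ is not independent of $\alpha$, no statistic satisfies both $z_t\perp(\alpha,\epsilon_t)\mid C$ and $\Pr(z_t=k\mid C)>0$ almost surely for every value $k$ of $z_t$.*

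*Proof.* See Appendix A.

### 2.2 Existence with Finitely Many Instrument Histories

**AS 2.** *$Z$ takes $K\ge2$ values, labelled $1,\dots,K$, and $p_j(a)=\Pr(Z=j\mid\alpha=a)>0$.*

When $T$ varies below, $Z$ is a cohort label that determines the path of the instrument, and the law of $(Z,\alpha)$ is held fixed. The following construction needs no assumption on the shocks.

**Lemma 3.** *Let AS 2 hold. Suppose there are functions $w_{jk}(V)$ with $0<m\le w_{jk}\le M<\infty$ and $w_{jj}\le1$, such that*

$$p_j(\alpha)\,\mathrm E[w_{jk}(V)\mid\alpha,v_t]=u_k(\alpha,v_t)$$

*does not depend on $j$. Let $\eta=m/(2KM)$. Then there is a control function $C=(v_t,S)$, with $S\in\{1,\dots,2K\}$, such that $\Pr(S>K)=1-\mathrm E\,w_{ZZ}(V)$ and*

$$\Pr(Z=j\mid C)=\eta+(1-K\eta)1\{j=S\}\quad\text{on }\{S\le K\}.$$

*Proof.* See Appendix A.

**Theorem 2.** *Under AS 2, the following are equivalent.*

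*(i) There is a control function with $\min_j\Pr(Z=j\mid C)$ bounded away from zero.*

*(ii) For all $j\ne k$ there is a function $w_{jk}$, bounded away from zero and infinity, with $\mathrm E[w_{jk}(V)\mid\alpha,v_t]=p_k(\alpha)/p_j(\alpha)$.*

*If they hold, the control function can be taken to be $v_t$ together with a $K$-valued statistic.*

*Proof.* Under (i), the weights constructed in the proof of Lemma 2 are averages of $\Pr(Z=k\mid C)/\Pr(Z=j\mid C)$, up to a constant factor. This gives (ii). Under (ii), apply Lemma 3 with $w_{jj}=1$ and $u_k=p_k$. ∎

Thus, whenever bounded positive weights balance the individual effect, a control function does so too.

**Corollary 2.** *Let AS 2 hold with $d=1$. Suppose $\mathrm E\epsilon_t=0$ and the characteristic function $\psi$ of $\epsilon_t$ has no zeros and satisfies*

$$|1/\psi(\omega)|+|(1/\psi)'(\omega)|\le A(1+|\omega|)^q$$

*for a constant $A$ and an integer $q\ge0$. Suppose the $p_j$ are bounded away from zero and have bounded derivatives up to order $q+2$. Then (i) of Theorem 2 holds for all sufficiently large $T$.*

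*Proof.* See Appendix A.

Laplace and centred gamma shocks satisfy the condition on $\psi$. For them, a smooth assignment rule with bounded odds admits an exact control function at a finite $T$. By Theorem 1, adding a normal component of any size to these shocks removes that possibility for every $T$, unless the log-odds are quadratic.

#### 2.2.1 Bounds when Common Support Fails

For a control function $C$, let

$$\mathcal A=\{c:\Pr(Z=j\mid C=c)>0\text{ for all }j\}.$$

As in Imbens and Newey (2009) and Tiwari (2021), $R(j)$ lies between $\tilde R(j)$ and $\tilde R(j)+\Pr(C\notin\mathcal A)$, where $\tilde R(j)$ integrates $\mathrm E(y_t\mid Z=j,C)$ over $\mathcal A$. The smallest attainable width of these bounds is

$$P_T=\inf_C\Pr(C\notin\mathcal A),$$

where the infimum is over all control functions.

**AS 3.** *$d=1$, $\epsilon_t\sim\mathrm N(0,\sigma^2)$, and $g$ is positive and continuous. The $p_j$ are signal probabilities, not all constant, with $\underline p=\min_j\inf_ap_j(a)>0$.*

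A signal probability extends to an entire function. Define

$$\delta=\inf\{|\mathrm{Im}\,u|:u\in\mathbb C,\ p_j(u)=0\text{ for some }j\}.$$

**Theorem 3.** *Under AS 2 and AS 3, $0<\delta<\infty$, $P_T>0$ for every $T$, and*

$$\lim_{T\to\infty}\frac1T\log P_T=-\frac{\delta^2}{2\sigma^2}.$$

*The rate is attained by control functions $(v_t,S)$ in which $S$ takes at most $2K$ values and $\Pr(Z=j\mid C)\ge\underline p^2/(8K)$ on $\mathcal A$.*

*Proof.* See Appendix A.

The rate does not depend on the distribution of $\alpha$. The lower bound on $P_T$ does not use $\underline p>0$, so it also covers probit assignment.

**Remark 3.** Keep the first sentence of AS 3, but suppose some ratio $p_j/p_k$ is not almost everywhere equal to a real-analytic function, for instance because it has a kink. Then $P_T=1$ for every $T$. This follows from (A.2) below. Nonexistence of a control function does not, however, imply nonidentification: $R(j)$ may still be recoverable by deconvolution.

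## 3 Implications for Correlated Random Effects Specifications

**Heteroscedastic effects.** Let $d=1$, let $Z$ take finitely many values, and let $\alpha\mid Z\sim\mathrm N(m(Z),\Lambda(Z))$ and $\epsilon_t\sim\mathrm N(0,\sigma^2)$. Then (2.4) holds with $B=1/\Lambda$ and $b=m/\Lambda$. The posterior mean works only if $\Lambda$ is constant. A control function with common support nevertheless exists if and only if

$$T-1>\sigma^2\left(\frac1{\min\Lambda}-\frac1{\max\Lambda}\right),$$

and (2.5) provides one.

**Logit assignment.** Let the shocks be normal, and let the histories follow a multinomial logit that is linear in $\alpha$. Then $B=0$, and the true posterior mean works whatever the marginal density of $\alpha$.

**Thresholded normal instruments.** In the first Monte Carlo design of Tiwari (2021), the shocks are normal, and the instruments are indicators that centred normal variables, positively correlated with $\alpha$, exceed zero. Let $r(a)$ be the odds of the history of all ones against the history of all zeros.

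By symmetry $\log r$ is odd, so (2.4) would make it linear. But as $a\to\infty$, the first history has probability tending to one, while the second has probability at most $\Phi(-\beta a)$ for some $\beta>0$. Thus $\log r$ grows at least quadratically, and no control function with common support exists in that design.

In that design $\theta+\zeta_t$ equals $\frac34v_t-\frac1{12}\alpha$ plus independent normal noise. The small coefficient on $\alpha$ may explain why the reported bias is small.

## 4 Concluding Remarks

We have studied when a control function can remove the dependence between the instruments and the individual effects while keeping every instrument history in its support. With normal shocks this requires quadratic log-odds, so estimating the posterior mean more flexibly cannot extend the method beyond the linear case. For the assignment rules of AS 3, the loss of support is positive but exponentially small in $T$. With Laplace or gamma shocks it vanishes at a finite $T$.

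Three matters remain open. First, outside the two cases after Theorem 1, the required panel length is determined only within a factor of two. Secondly, Proposition 1 does not characterize all reduced forms for which the support of $z_t$ alone can be preserved. Finally, we have treated the reduced form as known and have not studied estimation.

## Appendix A: Proofs

We use four preliminary facts. Let $\phi_\nu$ be the $\mathrm N(0,\nu^2)$ density.

**Fact 1** (Cramér, 1936). If the sum of two independent random vectors is normal, each is normal, possibly degenerate. The vector case follows from the scalar case by taking linear combinations.

**Fact 2.** If the shocks have a normal component, then for any $w\ge0$,

$$\mathrm E[w(V)\mid\alpha=a,v_t=v]=\mathrm E\,\omega_v(a+H^{-1/2}N), \tag{A.1}$$

where $\omega_v$ inherits any bounds on $w$, and is positive if $w$ is.

To see this, note that the mean of the normal components over $s\ne t$ has covariance $H^{-1}$. It is independent of their deviations from that mean and of the other components. Integrating out the latter variables defines $\omega_v$.

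**Fact 3.** If $\omega\ge0$ and $\phi_\nu*\omega$ is finite almost everywhere on $\mathbb R$, it extends to an entire function with

$$|(\phi_\nu*\omega)(a+ib)|\le e^{b^2/(2\nu^2)}(\phi_\nu*\omega)(a).$$

Indeed, $e^{a^2/(2\nu^2)}(\phi_\nu*\omega)(a)$ is a Laplace transform. Its domain is convex, and hence all of $\mathbb R$. The bound follows from $|\phi_\nu(a+ib)|=e^{b^2/(2\nu^2)}\phi_\nu(a)$.

**Fact 4.** If finitely many positive signal probabilities sum to one and are not all constant, one of them has a complex zero.

By Fact 3, each is entire of order at most two. If none had a zero, Hadamard's factorization theorem would make each the exponential of a polynomial of degree at most two. Being bounded on $\mathbb R$, each would be constant or vanish at infinity. The constant ones would then sum to one, leaving no mass for the others.

### Proof of Lemma 2

Let $\lambda$ be the law of $Z$, and let $\rho(z,c)\in(0,\infty)$ be the density of $(Z,C)$ with respect to the product of its marginals. Put $\xi=(\alpha,v_t)$, and let $Q(dc\mid\xi)$ be the law of $C$ given $\xi$.

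By Lemma 1, the law of $Z$ given $(C,\xi)$ is $\rho(z,C)\lambda(dz)$. The law of $Z$ given $\xi$ therefore has the positive density $\int\rho(z,c)Q(dc\mid\xi)$. Since $\epsilon_t\perp(Z,\alpha)$, this density is almost everywhere a function $p(z\mid\alpha)$.

By Bayes' rule, the law of $C$ given $(Z=z,\xi)$ is $\rho(z,c)Q(dc\mid\xi)/p(z\mid\alpha)$. Hence, for almost every $(z,z',\xi)$,

$$\mathrm E\left[\frac{\rho(z',C)}{\rho(z,C)}\,\Big|\,Z=z,\xi\right]=\frac{p(z'\mid\alpha)}{p(z\mid\alpha)}.$$

Given $Z=z$, the ratio inside the expectation is a function of $(V,U)$. Let $w_{zz'}(V)$ be its average over $U$. The law of $V$ given $(Z,\xi)$ does not depend on $Z$, which gives (2.3). ∎

### Proof of Theorem 1

(a) Take a pair $(z,z')$ for which (2.3) holds in both orders, and let $r=p(z'\mid\cdot)/p(z\mid\cdot)$. Since $f>0$, there is a value of $v_t$ at which both identities hold for almost every $\alpha$. By (A.1), for almost every value $a$ of $\alpha$,

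$$r(a)=e^{-a'Ha/2}L_1(a),\qquad 1/r(a)=e^{-a'Ha/2}L_2(a),$$

where $L_i(a)=\int e^{a'u}\mu_i(du)$ and the $\mu_i$ are nonzero absolutely continuous measures. Thus

$$L_1(a)L_2(a)=e^{a'Ha}$$

on a set of positive Lebesgue measure. The set where both $L_i$ are finite is convex, so its boundary is null and its interior $O$ is nonempty. The $L_i$ are real-analytic on $O$, so the identity holds throughout $O$.

Fix $a_0\in O$, and consider the probability measures $e^{a_0'u}\mu_i(du)/L_i(a_0)$. Near zero, the product of their moment generating functions is $\exp(2a_0'Hh+h'Hh)$. Their convolution is therefore normal with covariance $2H$.

By Fact 1 both measures are normal, with covariances satisfying $W_1+W_2=2H$. Absolute continuity gives $W_1,W_2>0$. Hence $\log r$ is almost everywhere a quadratic polynomial with Hessian $W_1-H$, and $-H<W_1-H<H$.

By Fubini's theorem, we may fix $z_0$ so that this conclusion holds for $(z_0,z)$ for almost every $z$. This gives (2.4) with $p_0=p(z_0\mid\cdot)$. For almost every pair, the Hessian of $\log r$ is $B(z)-B(z')$, which gives the bound.

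(b) Since $0<D\le H$, the matrix $D-DH^{-1}D=D(D^{-1}-H^{-1})D$ is positive semidefinite. Given $(Z,\alpha,v_t)$, we have $S\sim\mathrm N(b(Z)+D\alpha,D)$. Its density at $s$ is a positive function of $(s,z)$ times

$$\exp\{(s-b(z))'a-\tfrac12a'Da\}.$$

Multiplying by (2.4), the joint density of $(Z,\alpha,v_t,S)$ is a positive function of $(s,z)$ times

$$g(a)\,p_0(a)\,f(v-a)\exp\{s'a-\tfrac12a'B^*a\}.$$

This factor does not involve $z$, so $Z\perp\alpha\mid(v_t,S)$, and Lemma 1 applies. Integrating over $a$ gives a density that is positive everywhere, so the support is common.

(c) Under (2.4), the posterior density of $\alpha$ given $(X,Z)$ is proportional to

$$g(a)p_0(a)\exp\Big\{a'\big(b(Z)+\Sigma^{-1}\textstyle\sum_sv_s\big)-\tfrac12a'\big(B(Z)+T\Sigma^{-1}\big)a\Big\}.$$

For fixed $B(Z)$ this is an exponential family with a strictly convex log-normalizer. Its mean $\hat\alpha$ is therefore a one-to-one function of the linear coefficient.

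If $B=0$, take $B^*=H$ in (b). The linear coefficient is then $S+\Sigma^{-1}v_t$. So $(v_t,\hat\alpha)$ and $(v_t,S)$ generate the same $\sigma$-field, and (b) applies.

Conversely, let $C=(v_t,\hat\alpha)$ be a control function with common support. By (a), (2.4) holds. The pair $(Z,C)$ determines the linear coefficient, so the law of $\alpha$ given $(Z,C)$ is the posterior displayed above.

By Lemma 1, this law depends only on $C$. A polynomial is determined by its values on a set of positive measure, so $B(Z)$ is a function of $C$. Common support then makes $B$ constant, and the constant can be absorbed in $p_0$. ∎

### Proof of Corollary 1

Let $\ell$ be the log-density of $e$. Let $\mathcal G$ be the set of $h$ for which $\ell(\cdot+h)-\ell$ is a polynomial of degree at most two. It is a subgroup of $\mathbb R^d$, and it is closed because $\ell$ is continuous.

By Theorem 1(a), $\mathcal G$ contains $m(z)-m(z')$ for almost every pair. It therefore contains all differences of support points, and so equals $\mathbb R^d$.

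Every mollification of $\ell$ then has translation-invariant third derivatives, and is a polynomial of degree at most three. The same holds for the limit $\ell$. A nonzero cubic part is positive on an open cone, which would make $e^\ell$ nonintegrable. Hence $\ell$ is quadratic and $e$ is normal.

Conversely, a normal $e$ gives (2.4) with $B=0$, and Theorem 1(c) applies. ∎

### Proof of Proposition 1

By Fact 4, choose $k$ such that $\Pr(z_t=k\mid\alpha=\cdot)$ has a complex zero. If the statistic existed, then

$$\mathrm E\left[\frac{1\{z_t=k\}}{\Pr(z_t=k\mid C)}\,\Big|\,\alpha,v_t\right]=1.$$

Fix a suitable value of $v_t$ and use (A.1) for each history. With $\nu^2=H^{-1}$, we obtain, for almost every real $a$,

$$\sum_{z:\,z_t=k}\Pr(Z=z\mid\alpha=a)\,(\phi_\nu*\omega_z)(a)=1,\qquad\omega_z\ge0.$$

The sum runs over histories of positive probability, whose conditional probabilities are positive. Each convolution is thus finite almost everywhere, and entire by Fact 3. The identity extends to $\mathbb C$. But every term contains the factor $\Pr(z_t=k\mid\alpha=\cdot)$, which has a zero. This is a contradiction. ∎

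### Proof of Lemma 3

Define

$$\tilde w_{jk}=w_{jk}-\eta\sum_lw_{jl},\qquad\gamma_{jk}=1\{j=k\}+\frac{\eta}{1-K\eta}.$$

Then $\tilde w_{jk}\ge m/2$, $\gamma_{jk}>0$, and $\sum_k\gamma_{jk}\tilde w_{jk}=w_{jj}\le1$.

Given $V$ and $Z=j$, draw $S=k\le K$ with probability $\gamma_{jk}\tilde w_{jk}(V)$. With the remaining probability $1-w_{jj}(V)$, set $S=K+j$. For $k\le K$,

$$\Pr(Z=j,S=k\mid\alpha,v_t)=\gamma_{jk}\Big(u_k-\eta\sum_lu_l\Big).$$

It follows that

$$\Pr(Z=j\mid S=k,\alpha,v_t)=\frac{\gamma_{jk}}{\sum_i\gamma_{ik}}=\eta+(1-K\eta)1\{j=k\}.$$

On $\{S>K\}$, $S$ determines $Z$. Hence $Z\perp\alpha\mid(v_t,S)$, and Lemma 1 applies. ∎

### Proof of Corollary 2

Let $r=p_k/p_j$, and choose an integer $J$ with $q+1\le2J\le q+2$. The function $1/\{\psi(\omega)(1+\omega^2)^J\}$ and its derivative are square integrable. It is therefore the Fourier transform of an integrable real function $\chi$. The convolution $\chi*f$ has transform $(1+\omega^2)^{-J}$, so it is the kernel of $(1-\partial^2)^{-J}$.

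Define

$$w^0(v)=\int[(1-\partial^2)^Jr](v+u)\,\chi(u)\,du.$$

This function is bounded and uniformly continuous, and $\mathrm E\,w^0(a+\epsilon_t)=r(a)$.

Let $\bar\epsilon$ be distributed as the mean of $T-1$ shocks, and put $w^0_T(v)=\mathrm E\,w^0(v+\bar\epsilon)$. For a fixed $s\neq t$, define

$$w_{jk}(V)=r(\bar v)+w^0(v_s)-w^0_T(v_s).$$

Given $\alpha=a$ and $v_t$, both $r(\bar v)$ and $w^0_T(v_s)$ have mean $\mathrm E\,r(a+\bar\epsilon)$. So $w_{jk}$ has mean $r(a)$.

By the law of large numbers and uniform continuity, $\sup|w^0-w^0_T|\to0$. Since $r$ is bounded away from zero and infinity, so is $w_{jk}$ for large $T$. Theorem 2 applies. ∎

### Proof of Theorem 3 and Remark 3

Put $\nu^2=\sigma^2/(T-1)$. Let $\tau$ be the smallest of the signal scales, so that Fact 3 gives $|p_j(a+ib)|\le e^{b^2/(2\tau^2)}$. The letter $A$ denotes positive constants that do not depend on $T$.

**Step 1: the zeros.** Fact 4 gives $\delta<\infty$. By Cauchy's estimates, the derivatives $p_j'$ are bounded on every horizontal strip. Since $p_j\ge\underline p$ on $\mathbb R$, it follows that $\delta>0$.

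Moreover, each $1/p_j$ is bounded on every strip $|\mathrm{Im}\,u|\le\delta_2$ with $\delta_2<\delta$. Otherwise $p_j(a_n+ib_n)\to0$ along a sequence in the strip. By Montel's theorem, a subsequence of the translates $p_j(a_n+\cdot)$ converges to an entire function. The limit is at least $\underline p$ on $\mathbb R$ and has a zero in the strip. By Hurwitz's theorem, $p_j$ then has zeros with $|\mathrm{Im}\,u|<\delta$, a contradiction.

**Step 2: the lower bound.** Let $C$ be any control function, and put $e_j=\Pr(Z=j\mid C)$. By Lemma 1,

$$\mathrm E[1\{Z=j,\,C\in\mathcal A\}\mid\alpha,v_t]=\mathrm E[1\{Z=k,\,C\in\mathcal A\}\,e_j/e_k\mid\alpha,v_t].$$

By (A.1), for almost every $(a,v)$,

$$p_j(a)\{1-(\phi_\nu*\omega_v)(a)\}=p_k(a)\,(\phi_\nu*\tilde\omega_v)(a). \tag{A.2}$$

Here $0\le\omega_v\le1$, $\tilde\omega_v\ge0$, and

$$(\phi_\nu*\omega_v)(a)=\Pr(C\notin\mathcal A\mid Z=j,\alpha=a,v_t=v).$$

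Both convolutions are entire by Fact 3. If $\Pr(C\in\mathcal A)>0$, then for some $v$ the term in braces is positive on $\mathbb R$. In that case $p_j/p_k$ agrees almost everywhere with a real-analytic function. This proves Remark 3.

Now let $u_0=a_0+ib_0$ be a zero of $p_k$. Since the probabilities sum to one, we can choose $j$ with $p_j(u_0)\ne0$. Extending (A.2) to $\mathbb C$ gives $(\phi_\nu*\omega_v)(u_0)=1$. By Fact 3,

$$(\phi_\nu*\omega_v)(a_0)\ge e^{-b_0^2/(2\nu^2)}.$$

For $0\le h\le\nu$ and all real $m$,

$$\tfrac12\{\phi_\nu(m+h)+\phi_\nu(m-h)\}=\phi_\nu(m)\,e^{-h^2/(2\nu^2)}\cosh(mh/\nu^2)\ge e^{-1/2}\phi_\nu(m).$$

Integrating over $h$ gives

$$\int_{a_0-\nu}^{a_0+\nu}(\phi_\nu*\omega_v)(a)\,da\ge2e^{-1/2}\,\nu\,e^{-b_0^2/(2\nu^2)}.$$

The density $g(a)p_j(a)f(v-a)$ is bounded away from zero on $|a-a_0|\le\sigma$, $|v-a_0|\le1$, and $\nu\le\sigma$. Hence

$$P_T\ge A\nu\,e^{-b_0^2/(2\nu^2)}>0.$$

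Since $u_0$ was an arbitrary zero, $\liminf T^{-1}\log P_T\ge-\delta^2/(2\sigma^2)$.

**Step 3: an entire approximation.** Fix $0<\delta_1<\delta$, and let $Q_k=\prod_{l\ne k}p_l$. Let $\Gamma$ be the positively oriented boundary of the strip $|\mathrm{Im}\,\xi|\le\delta_1$. For $\Omega\ge1$, define

$$q_k(u)=\frac1{2\pi i}\int_\Gamma\frac{1}{Q_k(\xi)}\,\frac{1-e^{\pm i\Omega(\xi-u)}}{\xi-u}\,e^{-(\xi-u)^2}\,d\xi,$$

where the sign is that of $\mathrm{Im}\,\xi$. The function $q_k$ is entire, and by symmetry it is real on $\mathbb R$.

Writing $b=\mathrm{Im}\,u$, we claim that for all $u\in\mathbb C$,

$$\left|q_k(u)-\frac{1\{|b|<\delta_1\}}{Q_k(u)}\right|\le A\Omega\exp\{2b^2+\Omega(|b|-\delta_1)\}. \tag{A.3}$$

The function $1/Q_k$ is bounded on the closed strip by Step 1. On $\Gamma$ we also have

$$|e^{\pm i\Omega(\xi-u)}|\le e^{\Omega(|b|-\delta_1)},\qquad\int_\Gamma|e^{-(\xi-u)^2}|\,|d\xi|\le Ae^{2b^2}.$$

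There are two cases.

- If $|b|\le\delta_1-1/\Omega$, Cauchy's formula shows that the term $1$ in the numerator contributes exactly $1/Q_k(u)$. In the other term $|\xi-u|\ge1/\Omega$, which gives (A.3).
- If $|b|>\delta_1-1/\Omega$, use $|1-e^\beta|\le|\beta|\max(1,|e^\beta|)$ for complex $\beta$, together with $1\le e^{1+\Omega(|b|-\delta_1)}$. These bound each term on the left of (A.3) by the right side.

**Step 4: the upper bound.** Put $\Omega=\delta_1/\nu^2$ and $L=2+K/(2\tau^2)$. Take $T$ so large that $\Omega\ge1$ and $4L\nu^2\le1$. Following Stefanski (1989), define the real functions

$$\omega_{jk}(m)=\mathrm E[(Q_jq_k)(m+i\nu N)].$$

By (A.3), $|Q_jq_k|$ is bounded by a multiple of $e^{Lb^2+\Omega|b|}$, so all expectations below exist.

Let $N'$ be an independent copy of $N$. The law of $N'+iN$ is rotation invariant, so the mean value property gives

$$\mathrm E\,\omega_{jk}(a+\nu N')=\mathrm E\,(Q_jq_k)(a+\nu(N'+iN))=Q_j(a)q_k(a).$$

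Consequently,

$$p_j(a)\,\mathrm E[\omega_{jk}(\bar v)\mid\alpha=a,v_t]=q_k(a)\prod_lp_l(a), \tag{A.4}$$

which does not depend on $j$.

Since $Q_j/Q_k=p_k/p_j$, (A.3) yields, uniformly in real $m$,

$$\Big|\omega_{jk}(m)-\mathrm E\Big[\frac{p_k}{p_j}(m+i\nu N)\,1\{\nu|N|<\delta_1\}\Big]\Big|\le A\Omega e^{-\Omega\delta_1}\,\mathrm E\,e^{L\nu^2N^2+\Omega\nu|N|}.$$

The last expectation is at most

$$2(1-2L\nu^2)^{-1/2}\exp\left\{\frac{\Omega^2\nu^2}{2(1-2L\nu^2)}\right\}\le Ae^{\delta_1^2/(2\nu^2)}.$$

The error is therefore at most $\varepsilon_T=A\nu^{-2}e^{-\delta_1^2/(2\nu^2)}$.

For $j=k$ the main term is $\Pr(\nu|N|<\delta_1)\ge1-2e^{-\delta_1^2/(2\nu^2)}$. After enlarging $A$, we thus have $|\omega_{jj}-1|\le\varepsilon_T$.

For every $j$ and $k$, Step 1 and Cauchy's estimates show that $p_k/p_j$ is bounded and Lipschitz on the strip. Hence $\omega_{jk}\to p_k/p_j$ uniformly on $\mathbb R$ as $T\to\infty$.

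Set $w_{jk}=\omega_{jk}(\bar v)/(1+\varepsilon_T)$. For large $T$,

$$\underline p/2\le w_{jk}\le2/\underline p,\qquad1-2\varepsilon_T\le w_{jj}\le1.$$

By (A.4), Lemma 3 applies with $\eta=\underline p^2/(8K)$ and gives $P_T\le2\varepsilon_T$. Hence

$$\limsup_{T\to\infty} T^{-1}\log P_T\le-\frac{\delta_1^2}{2\sigma^2}.$$

Letting $\delta_1\uparrow\delta$ gives the stated limit. Letting $\delta_1$ increase slowly enough with $T$ gives control functions that attain it. ∎
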